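# Viscosity Solutions for Multi-Leader-Common-Follower Games with Pessimistic Leaders: a Short Existence Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Lignola and Morgan on pessimistic viscosity solutions of weighted potential games with one common follower, under their compactness, continuity and quasi-convexity assumptions. No stability result for the follower's optimal value or approximate replies is needed. The theorem is obtained in the form that the original argument establishes, where the solution may depend on the sequence of regularization parameters. If one point is required to serve all sequences, as a literal reading of the original definition demands, the statement is false, and we give a counterexample. One point does serve all sequences when the regularized problems may be solved up to a vanishing error.

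**Keywords:** Two-stage game, weighted potential, pessimistic leader, approximate solution, viscosity solution.

**Mathematics Subject Classification:** 91A65, 91A14, 49J45, 49J53.

## 1. Introduction

This note concerns two-stage games in which $k$ pessimistic leaders move first and a single follower replies, called CF games. Such a game may have no equilibrium, even when it has a weighted potential. Lignola and Morgan [5] therefore let the follower be $\varepsilon$-optimal, minimize the worst value of the potential, and send $\varepsilon$ to zero. Their main result [5, Theorem 3.14] asserts that this procedure yields a *viscosity solution*, under assumptions (i)–(vi) of Theorem 3.3 below.

The arguments known to us that bear on this result are of three kinds:

- ▷ Solvability of the regularized problem under convexity assumptions goes back to Loridan and Morgan [6]. In [5], and in the recent exposition [9, Theorem 2.3.4], one proves that the map of $\varepsilon$-optimal replies is lower semicontinuous and then applies a theorem of Berge [2].
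- ▷ Convergence of the regularized values is studied in [3], [4], [5]. The proof in [5] moves $\varepsilon$ and the leaders' strategy together, and relies on a further stability result from [4]. For continuous data, Parra and Salas [7, Lemma 5.1 and Theorem 5.2] compare with a fixed strategy of the leader.
- ▷ Reformulations in [3], [10], [11] replace the follower's optimal value by the payoff at an auxiliary feasible point. Their connection with solvability, again through lower semicontinuity of a set-valued map, is noted in [7, Remark 4.5].

We borrow the auxiliary point and the comparison with a fixed strategy from these works. The simplification has two sources. First, if the follower's optimal replies are carried along a minimizing sequence, their limit can serve as the auxiliary point, and one need not know that it is optimal. This gives the minimum directly. Second, the sequential assumption (vi) of [5] turns out to say only that the potential is continuous in the follower's variable. Convergence of the values then reduces to intersecting nested compact sets. The proof invokes no result from the literature.

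One point about the statement must be made at the outset. In [5, Definition 3.12] the solution is named before the sequence of parameters, whereas the proof of [5, Theorem 3.14] fixes the sequence first. The two orders are not equivalent, and with the first one the theorem is false (Example 3.2). We prove it with the second order and no additional assumption (Theorem 3.3). Proposition 3.6 shows what remains true with the first. Section 2 fixes the notation and Section 3 contains the results.

## 2. Setting and preliminaries

Let $H_i\subseteq\mathbb R^{m_i}$, $i=1,\dots,k$, and $Y\subseteq\mathbb R^h$ be nonempty sets, and put $H=\prod_i H_i$. Once the leaders have chosen $\boldsymbol x\in H$, the follower minimizes $F(\boldsymbol x,\cdot)$ over a nonempty set $K(\boldsymbol x)\subseteq Y$. We take $F$ real-valued; see Remark 3.5 for infinite values. For $\varepsilon\ge0$, let

$$\mathcal M^\varepsilon(\boldsymbol x)=\Big\{y\in K(\boldsymbol x): F(\boldsymbol x,y)\le\inf_{z\in K(\boldsymbol x)}F(\boldsymbol x,z)+\varepsilon\Big\},\qquad \mathcal M=\mathcal M^0 .$$

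A function $\Pi:H\times Y\to\mathbb R$ is a *weighted potential* of the game if the leaders' payoffs can be written as

$$L_i(\boldsymbol x,y)=\beta_i\,\Pi(\boldsymbol x,y)+\Psi_i(\boldsymbol x_{-i}),\qquad \beta_i>0,\quad i=1,\dots,k,$$

where $\boldsymbol x_{-i}$ lists the strategies of the leaders other than $i$. We set

$$\mathscr P^\varepsilon(\boldsymbol x)=\sup_{y\in\mathcal M^\varepsilon(\boldsymbol x)}\Pi(\boldsymbol x,y),\qquad \mathscr P=\mathscr P^0,\qquad w=\inf_{\boldsymbol x\in H}\mathscr P(\boldsymbol x).$$

The sets $\mathcal M^\varepsilon(\boldsymbol x)$ grow with $\varepsilon$, so

$$w\le\mathscr P\le\mathscr P^{\delta}\le\mathscr P^{\varepsilon}\quad\text{whenever } 0\le\delta\le\varepsilon. \tag{1}$$

We use the following terminology:

- $K$ is *closed* if its graph is closed in $H\times Y$.
- $K$ is *lower semicontinuous* if, whenever $\boldsymbol x_n\to\boldsymbol x$ in $H$ and $y\in K(\boldsymbol x)$, there are points $y_n\to y$ with $y_n\in K(\boldsymbol x_n)$ for large $n$.
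- A function $g$ on a convex set is *strictly quasi-convex* if $g(z)<g(y)$ implies $g((1-t)y+tz)<g(y)$ for all $t\in\,]0,1[$.

The other common convention for strict quasi-convexity, which imposes a strict inequality for all $y\ne z$, is more restrictive and is therefore covered as well.

## 3. Approximate and viscosity solutions for a weighted potential CF game

We begin by separating the two orders of quantifiers.

**Definition 3.1.** Let $(\varepsilon_n)_n$ be a sequence of positive numbers decreasing to zero. A point $\bar{\boldsymbol x}\in H$ is a *pessimistic viscosity solution along* $(\varepsilon_n)_n$ if there is a sequence $(\bar{\boldsymbol x}_n)_n$ in $H$ such that:

$(V_1)$ some subsequence of $(\bar{\boldsymbol x}_n)_n$ converges to $\bar{\boldsymbol x}$;

$(V_2)$ each $\bar{\boldsymbol x}_n$ minimizes $\mathscr P^{\varepsilon_n}$ over $H$;

$(V_3)$ $\lim_n\mathscr P^{\varepsilon_n}(\bar{\boldsymbol x}_n)=w$.

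The point $\bar{\boldsymbol x}$ is a *universal* solution if it has this property along every such sequence.

Conditions $(V_1)$–$(V_3)$ are those of [5, Definition 3.12]. Read literally, that definition describes universal solutions. The next game satisfies all the assumptions of [5, Theorem 3.14], which are listed in Theorem 3.3, and has no universal solution.

**Example 3.2.** Take $H_1=H_2=[-1,1]$, $Y=K(\boldsymbol x)=[0,1]$, $F(\boldsymbol x,y)=y$ and $L_1=L_2=\Pi$, where

$$\Pi(\boldsymbol x,y)=e^{-1/y}\big(2+x_1\sin(1/y)\big)\ \text{ for } y>0,\qquad \Pi(\boldsymbol x,0)=0 .$$

The map $K$ is constant, $F$ is linear and strictly increasing in $y$, and $\Pi$ is continuous. Hence (i)–(vi) below hold. For $y>0$,

$$\frac{\partial\Pi}{\partial y}=\frac{e^{-1/y}}{y^2}\Big(2+x_1\big(\sin(1/y)-\cos(1/y)\big)\Big)>0 .$$

For $0<\varepsilon\le1$ we have $\mathcal M^\varepsilon(\boldsymbol x)=[0,\varepsilon]$, and so

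$$\mathscr P^\varepsilon(\boldsymbol x)=e^{-1/\varepsilon}\big(2+x_1\sin(1/\varepsilon)\big).$$

Along $\varepsilon_n=(2\pi n+\pi/2)^{-1}$ every minimum point has $x_1=-1$. Along $\varepsilon_n=(2\pi n-\pi/2)^{-1}$ every minimum point has $x_1=1$. No point can satisfy $(V_1)$ and $(V_2)$ for both sequences. The choice of potential is immaterial: any other one has the form $c\,\Pi+\psi(x_2)$ with $c>0$, and leads to the same values of $x_1$. □

The solution must therefore be allowed to depend on the sequence, as it does in the proof given in [5].

**Theorem 3.3.** *Let $\Pi$ be a weighted potential of a CF game, and suppose that:*

(i) *$Y$ and $H_1,\dots,H_k$ are compact;*

(ii) *$K$ is closed and lower semicontinuous, with convex values;*

(iii) *$F$ is continuous on $H\times Y$;*

(iv) *$F(\boldsymbol x,\cdot)$ is strictly quasi-convex on $K(\boldsymbol x)$ for each $\boldsymbol x\in H$;*

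(v) *$\Pi$ is lower semicontinuous on $H\times Y$;*

(vi) *each $\boldsymbol x\in H$ is the limit of a sequence $(\boldsymbol x_n)_n$ in $H$ such that $\limsup_n\Pi(\boldsymbol x_n,y_n)\le\Pi(\boldsymbol x,y)$ whenever $y_n\to y$ in $Y$.*

*Then $\mathscr P^\varepsilon$ attains its minimum on $H$ for each $\varepsilon>0$, and $\min_H\mathscr P^\varepsilon\to w$ as $\varepsilon\downarrow0$. Consequently, a pessimistic viscosity solution exists along every sequence of positive numbers decreasing to zero.*

**Proof.** By (i)–(iii), the graph of $K$ is compact, and the sets $\mathcal M^\varepsilon(\boldsymbol x)$, $\varepsilon\ge 0$, are nonempty and compact.

*Step 1: the minimum is attained.* Fix $\varepsilon>0$. Choose $\boldsymbol x_n\in H$ with $\mathscr P^\varepsilon(\boldsymbol x_n)\to\mu:=\inf_H\mathscr P^\varepsilon$, and choose $z_n\in\mathcal M(\boldsymbol x_n)$. Passing to a subsequence, we may assume that $(\boldsymbol x_n,z_n)\to(\boldsymbol x,z)$ with $z\in K(\boldsymbol x)$. We claim that

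$$y\in K(\boldsymbol x),\quad F(\boldsymbol x,y)<F(\boldsymbol x,z)+\varepsilon\quad\Longrightarrow\quad\Pi(\boldsymbol x,y)\le\mu. \tag{2}$$

Indeed, (ii) provides $y_n\to y$ with $y_n\in K(\boldsymbol x_n)$ for large $n$. By (iii), eventually $F(\boldsymbol x_n,y_n)<F(\boldsymbol x_n,z_n)+\varepsilon$, so $y_n\in\mathcal M^\varepsilon(\boldsymbol x_n)$. Then (v) gives $\Pi(\boldsymbol x,y)\le\liminf_n\Pi(\boldsymbol x_n,y_n)\le\mu$.

Now let $y\in\mathcal M^\varepsilon(\boldsymbol x)$, so that $F(\boldsymbol x,y)\le F(\boldsymbol x,z)+\varepsilon$. If this inequality is strict, (2) applies to $y$. If it is an equality, (iv) shows that (2) applies to $(1-t)y+tz$ for $0<t<1$, and we let $t\to0$ using (v). In both cases $\Pi(\boldsymbol x,y)\le\mu$. Thus $\boldsymbol x$ minimizes $\mathscr P^\varepsilon$.

*Step 2: each function $\Pi(\boldsymbol x,\cdot)$ is upper semicontinuous.* Fix $\boldsymbol x\in H$, take $(\boldsymbol x_n)_n$ from (vi), and let $y_j\to y$ in $Y$. By (v), there are indices $n_1<n_2<\cdots$ such that $\Pi(\boldsymbol x,y_j)\le\Pi(\boldsymbol x_{n_j},y_j)+1/j$. Put $u_{n_j}=y_j$, and $u_n=y$ for all other $n$. Then $u_n\to y$, and (vi) yields

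$$\limsup_j\Pi(\boldsymbol x,y_j)\le\limsup_n\Pi(\boldsymbol x_n,u_n)\le\Pi(\boldsymbol x,y).$$

*Step 3: the values converge.* By (1), $\min_H\mathscr P^\varepsilon$ decreases to a limit $m\ge w$ as $\varepsilon\downarrow0$. Fix $\boldsymbol x\in H$ and consider the nested sets

$$\{y\in\mathcal M^\varepsilon(\boldsymbol x):\Pi(\boldsymbol x,y)\ge m\},\qquad\varepsilon>0 .$$

By Step 2 they are compact. They are nonempty because $\Pi(\boldsymbol x,\cdot)$ attains on $\mathcal M^\varepsilon(\boldsymbol x)$ its supremum $\mathscr P^\varepsilon(\boldsymbol x)\ge m$. They therefore have a common point, which lies in $\mathcal M(\boldsymbol x)$. Hence $\mathscr P(\boldsymbol x)\ge m$ for every $\boldsymbol x$, and $m=w$.

Finally, given $\varepsilon_n\downarrow0$, let $\bar{\boldsymbol x}_n$ be any minimum point of $\mathscr P^{\varepsilon_n}$. Any cluster point of $(\bar{\boldsymbol x}_n)_n$ in the compact set $H$ satisfies $(V_1)$–$(V_3)$. □

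**Remark 3.4.** The proof in [5] rests on three quoted results:

- lower semicontinuity of $\mathcal M^\varepsilon$ [4, Proposition 2.5];
- lower semicontinuity of marginal functions [5, Proposition 2.2];
- convergence of approximate replies when $\boldsymbol x$ and $\varepsilon$ vary together [4, Proposition 2.2].

Step 1 replaces the first two by implication (2) and a passage to the limit along a segment, the latter being a classical device of parametric optimization (see [1], [6]). It uses only (i)–(v), so it also proves [5, Theorem 3.13]. The third result is unnecessary, since $\boldsymbol x$ does not move in Step 3.

Step 2 is the usual diagonal argument showing that a continuous limit of functions is continuous (see [8, Chapter 7]). As observed in [5], upper semicontinuity of the functions $\Pi(\boldsymbol x,\cdot)$ implies (vi). Under (v), the two conditions are thus equivalent.

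**Remark 3.5.** The model in [5] allows $F$ to take the value $+\infty$. If (iii) is understood as continuity into $\mathbb R\cup\{+\infty\}$, the proof above applies word for word, provided the follower's optimal value is finite at every $\boldsymbol x$.

This proviso, which is implicit in the use of $\varepsilon$-optimal replies, cannot be dropped. Take $H=[0,1]^2$, $Y=K(\boldsymbol x)=[0,1]$, $\Pi=x_1+y$ and $F=(1+y)/x_1$, with $F=+\infty$ at $x_1=0$. For $0<\varepsilon\le1$, the function $\mathscr P^\varepsilon$ equals $(1+\varepsilon)x_1$ if $x_1>0$ and $1$ if $x_1=0$, so it has no minimum.

We close with what can be said about a single point serving all sequences. Let $\operatorname{cl}\mathscr P$ be the greatest lower semicontinuous function on $H$ that does not exceed $\mathscr P$. Part (1) below recovers [5, Proposition 3.15] without joint upper semicontinuity of $\Pi$.

**Proposition 3.6.** *Assume* (i)–(vi), *and let $\bar{\boldsymbol x}$ be a pessimistic viscosity solution along some sequence. Then:*

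(1) *$\bar{\boldsymbol x}$ minimizes $\operatorname{cl}\mathscr P$. If $\operatorname{cl}\mathscr P$ has no other minimum point, $\bar{\boldsymbol x}$ is universal.*

(2) *For every sequence $(\delta_n)_n$ of positive numbers decreasing to zero, there are points $\boldsymbol x'_n\to\bar{\boldsymbol x}$ in $H$ such that*

$$\mathscr P^{\delta_n}(\boldsymbol x'_n)\to w\qquad\text{and}\qquad\mathscr P^{\delta_n}(\boldsymbol x'_n)-\min_H\mathscr P^{\delta_n}\to0 .$$

**Proof.** By $(V_1)$ and $(V_3)$, there are $\eta_j\downarrow0$ and $\boldsymbol u_j\to\bar{\boldsymbol x}$ with $\mathscr P^{\eta_j}(\boldsymbol u_j)\to w$. The number $w$ is finite, by (i), (v) and Step 2.

For the first part, note that $\operatorname{cl}\mathscr P\ge w$ on $H$, while inequality (1) gives

$$\operatorname{cl}\mathscr P(\bar{\boldsymbol x})\le\liminf_j\mathscr P(\boldsymbol u_j)\le\lim_j\mathscr P^{\eta_j}(\boldsymbol u_j)=w .$$

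So $\bar{\boldsymbol x}$ is a minimum point. If it is the only one, the solution that Theorem 3.3 provides along any other sequence must coincide with it.

For the second part, let $j(n)$ be the largest $j$ with $\eta_j\ge\delta_n$. It is defined for large $n$ and tends to infinity. Put $\boldsymbol x'_n=\boldsymbol u_{j(n)}$, choosing the finitely many remaining terms arbitrarily. Then $\boldsymbol x'_n\to\bar{\boldsymbol x}$, and inequality (1) gives, for large $n$,

$$w\le\min_H\mathscr P^{\delta_n}\le\mathscr P^{\delta_n}(\boldsymbol x'_n)\le\mathscr P^{\eta_{j(n)}}(\boldsymbol u_{j(n)}).$$

The right-hand side tends to $w$, and both limits follow. □
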